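# An interior derivative-free method without model-improvement steps: convergence from almost every initial model for analytic objectives under linear inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for interpolation-based derivative-free methods usually rely on evaluations that repair the model, or on repeated random sampling. We show that neither is needed for a real analytic objective on a polytope. Our method keeps all function values and updates its model by a least change in a weighted Chebyshev norm. It evaluates the objective only at the minimizer of the current model plus a logarithmic barrier and a proximal term. We assume exact arithmetic, an objective in the model space, and a known lower bound on its curvature. For almost every initial model, with respect to a Gaussian measure of arbitrary center and arbitrarily small scale, all limit points are KKT points. If the objective is strongly convex, the proximal term can be dropped, and with suitable barrier parameters the whole sequence of evaluated points converges with R-order greater than one. Nondegeneracy and strict complementarity are not required. Examples show that exceptional initial models exist, and that replacing the barrier by backtracking can fail for an open set of initial models.

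**MSC:** 65K05; 90C30; 90C51; 90C56

**Keywords:** Derivative-free optimization; Inequality constraints; Interior method; Model improvement; Superlinear convergence

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad Ax\ge b, \tag{1}$$

where only values of $f$ are available and $A$ has rows $a_1^T,\dots,a_\ell^T$. The feasible set $\Omega$ is bounded and is scaled to lie in $Q=[-1,1]^n$. A point $x_0$ with $Ax_0>b$ is given. We measure criticality by

$$\chi(x)=\max_{y\in\Omega}\nabla f(x)^T(x-y),$$

which is continuous on $\Omega$ and vanishes exactly at the KKT points.

### 1.1 Model improvement in derivative-free methods

Gao and Cao [1] solve (1) by inserting interpolation models into the affine-scaling method of Coleman and Li [2], and they keep the iterates interior by backtracking. Following [3], they obtain accurate models from a separate model-improvement procedure. Such procedures spend function values on the geometry of the sample set.

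It has long been asked whether these values can be saved. Minimizing an interpolant of previous data goes back to Winfield [4]. Fasano, Morales and Nocedal [5] found that a method which ignores geometry performs well on smooth problems. On the other hand, Jones [6] illustrated that repeatedly minimizing an interpolant can miss even a local minimizer. Scheinberg and Toint [7] gave examples of convergence to nonstationary points, and showed that geometry steps can be confined to the criticality stage.

Later theory retains some mechanism for exploration. This may be geometry-correcting steps, as in the recent analysis of Powell-style methods [8] and in the feasible methods of [9]. It may also be fresh random sample points [10, 11].

**Motivation.** A counterexample does not tell us whether failure is typical or exceptional. Constraints add a second difficulty: iterates that approach a face reveal little about the derivatives across it, and these decide the signs of the multipliers. We ask whether interior iterates alone supply enough information, from almost every initial state, for global and superlinear convergence.

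### 1.2 Least-change interpolation models

We use the least-change principle of Powell [12], with no bound on the degree of the model. Fix $\varrho>1$. With $T_l$ the Chebyshev polynomials, put

$$\psi_\alpha(x)=\varrho^{-|\alpha|_1}\prod_{i=1}^nT_{\alpha_i}(x_i),\qquad \alpha\in\mathbb N_0^n .$$

Let $\mathcal H$ be the real Hilbert space with orthonormal basis $(\psi_\alpha)$. Every function that is real analytic near $Q$ belongs to $\mathcal H$ when $\varrho$ is close enough to 1. Evaluation at $x$ is represented by $K_x=\sum_\alpha\psi_\alpha(x)\psi_\alpha$.

Let $\mathcal P_D$ be the polynomials of degree at most $D$ in each variable, and $h_D$ the orthogonal projection of $h$ onto $\mathcal P_D$. Let $U\supset Q$ be the product of the filled Bernstein ellipses with parameter $\sqrt\varrho$. On $U$ we have $|\psi_\alpha|\le\varrho^{-|\alpha|_1/2}$. Hence $x\mapsto K_x$ is analytic, and

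$$\|h\|_{C^3(Q)}\le C\|h\|,\qquad \sup_U|h-h_D|\le C\varrho^{-D/4}\|h\|. \tag{2}$$

The identity $2T_iT_l=T_{i+l}+T_{|i-l|}$ makes the $\ell_1$ norm of the coefficients submultiplicative. Therefore

$$\|hh'\|\le(D+1)^n\|h\|\,\|h'\|\qquad(h,h'\in\mathcal P_D). \tag{3}$$

**Assumptions**

(A1) $f\in\mathcal H$.

(A2) Constants $\Lambda\ge0$ and $\kappa>0$ are known such that $\nabla^2f+\Lambda I\succeq2\kappa I$ on $\Omega$.

Assumption (A2) allows nonconvex $f$. For strongly convex $f$ one can take $\Lambda=0$.

**Definition 1** Fix any $\bar m\in\mathcal H$ and any $\tau>0$. A statement holds *for almost every initial model* if it holds with probability one for

$$m_{-1}=\bar m+\tau\sum_\alpha(1+|\alpha|_1)^{-n}\zeta_\alpha\psi_\alpha , \tag{4}$$

where the $\zeta_\alpha$ are independent standard normal variables. The series converges in $\mathcal H$ almost surely.

Under (A1)–(A2) and in exact arithmetic, we prove the following.

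- For almost every initial model, all limit points of the evaluated points are KKT points (Theorem 1). The geometry of the sample set need not even be monitored (Corollary 1).
- For strongly convex $f$, with $\Lambda=0$ and barrier parameters $2^{-2^j}$, almost every initial model gives R-order greater than one per function value (Theorem 2).
- Exceptional initial models exist, and backtracking from the constrained model minimizer cannot replace the barrier (Proposition 1).

To our knowledge, these are the first such convergence results in arbitrary dimension for an interpolation method with no geometry steps and no random choices after initialization. They do not settle the corresponding question for quadratic models with bounded memory.

Several ideas have precedents. Self-correction of sample sets is the theme of [7]. Adding one fixed random function to a model is used in [13]. Perturbed data are known to make greedy bandit algorithms explore [14], although there new perturbations arrive in every round.

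Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives the examples, and Section 5 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the norm of $\mathcal H$, and $\partial_v$ for the derivative along $v$. Given $x_0,\dots,x_k$, let $L_k\subset\mathcal H$ consist of the functions vanishing at these points, and let $\Pi_k$ be the orthogonal projection onto $L_k$. Define

$$s_k(x)=\|\Pi_kK_x\|,\qquad \Gamma_k(x)=\big(\langle\Pi_k\partial_iK_x,\Pi_k\partial_lK_x\rangle\big)_{i,l},\qquad \sigma_k(x)=|\Gamma_k(x)|^{1/2}.$$

Over the unit ball of $L_k$, the suprema of $|h(x)|$, $|\partial_vh(x)|^2$ and $|\nabla h(x)|$ are $s_k(x)$, $v^T\Gamma_k(x)v$ and $\sigma_k(x)$, respectively. All three are nonincreasing in $k$. By (2), $s_k$ and $\sigma_k$ are Lipschitz on $Q$, uniformly in $k$.

## 2 An interior method without model-improvement steps

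Let $B(x)=-\sum_i\log(a_i^Tx-b_i)$, and let $1\ge\mu_0\ge\mu_1\ge\dots>0$ be summable. The iterations are grouped into stages. Stage $j$ has a center $c_j$, and an iteration $k$ of that stage minimizes

$$\Phi_k(x)=m_k(x)+\tfrac\Lambda2|x-c_j|^2+\mu_jB(x). \tag{5}$$

To make this subproblem strongly convex, we maintain

$$\nabla^2m_k+\Lambda I\succeq\kappa I\quad\text{on }\Omega. \tag{6}$$

Let $w_{y,v}\in\mathcal H$ represent the functional $h\mapsto v^T\nabla^2h(y)v$. Put $C_0=\sup\{\|w_{y,v}\|:y\in Q,\ |v|=1\}$ and $\beta=\kappa/C_0^2$.

**Algorithm 1**

1. *Initialization.* Choose $m_{-1}\in\mathcal H$. Set $c_0=x_0$ and $k=j=0$.
2. *Model update.* Evaluate $f(x_k)$. Let $m_k$ be the element of $\mathcal H$ nearest to $m_{k-1}$ that interpolates $f$ at $x_0,\dots,x_k$.
3. *Curvature correction.* While (6) fails, choose a rational point $y\in\Omega$ and a rational unit vector $v$ with $v^T\nabla^2m_k(y)v+\Lambda<\kappa$, and add $\beta\Pi_kw_{y,v}$ to $m_k$.
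4. *Interior step.* Let $x_{k+1}$ be the minimizer of $\Phi_k$.
5. *Stage update.* If
$$\sigma_k(x_{k+1})\le\mu_j, \tag{7}$$
set $c_{j+1}=x_{k+1}$ and increase $j$ by one.
6. Increase $k$ by one and return to Step 2.

**Remark 1** Each iteration uses one function value, at a strictly feasible point. Step 3 uses no function values and preserves interpolation. When (7) fails, the algorithm just minimizes the updated model again.

**Remark 2** Step 2 is a linear system with matrix $(K_{x_i}(x_l))_{i,l}$, and $\sigma_k$ depends only on the points. We count function values only, and treat computations on the known model as exact.

## 3 Main results and discussion

The main task is to show that (7) eventually holds without intervention. This can fail if the iterates stay on a hypersurface, because the derivative across it is then never observed. We show that for almost every initial model the steps keep a sufficient component in the unobserved directions.

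### 3.1 Error bounds

Write $u=m_{-1}-f$.

**Lemma 1** *Step 3 makes finitely many corrections in the whole run. If $W_k$ is the sum of the vectors $\beta w_{y,v}$ chosen up to iteration $k$, then*

$$m_k=f+\Pi_k(u+W_k),\qquad\|m_k-f\|\le\|u\|,\qquad|\nabla(m_k-f)(x)|\le\|u\|\sigma_k(x). \tag{8}$$

*Proof* Step 2 replaces the model error $P$ by $\Pi_kP$. Since the spaces $L_k$ decrease, this gives the first formula. At a correction, $P\in L_k$, and $\langle P,w_{y,v}\rangle<-\kappa$ by (A2). Thus

$$\|P+\beta\Pi_kw_{y,v}\|^2\le\|P\|^2-2\beta\kappa+\beta^2C_0^2=\|P\|^2-\kappa^2/C_0^2 .$$

The remaining assertions follow. □

**Fixing the corrections.** A possible sequence $W=(W_k)$ is described by finitely many integers and rational vectors, so there are countably many. Fix one of them, and fix an integer $M$.

For arbitrary $u\in\mathcal H$, define the *$W$-process* by setting $m_k=f+\Pi_k(u+W_k)$ and applying Steps 4 and 5. It continues as long as $\nabla^2m_k+\Lambda I\succ\frac\kappa2I$ on $\Omega$. Let $\mathcal U$ be the Borel set of those $u$ with $\|u\|\le M$ for which this process satisfies (6) at every iteration.

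Every run of Algorithm 1 is a $W$-process with $u\in\mathcal U$ for some pair $(W,M)$. It therefore suffices to prove almost sure statements for almost every $u\in\mathcal U$. In Sections 3.1 and 3.2, positive constants $c,C$ may depend on the problem, the parameters, $W$ and $M$, but not on $k$, $u$ or the current barrier parameter.

**Lemma 2** *Let $\varphi$ be convex on $\Omega$ with $\|\varphi\|_{C^3(Q)}\le C$, let $0<\mu\le1$, and let $z$ minimize $\varphi+\mu B$. Then*

$$\nabla\varphi(z)^T(z-y)\le\ell\mu\qquad(y\in\Omega). \tag{9}$$

*Moreover, $z$ lies in the convex set $\{x:a_i^Tx-b_i\ge c\mu\text{ for all }i\}$. On this set the second and third derivatives of $\varphi+\mu B$ are bounded by $C/\mu$ and $C/\mu^2$.*

*Proof* Stationarity gives

$$\nabla\varphi(z)^T(y-z)=\mu\sum_i\Big(\frac{a_i^Ty-b_i}{a_i^Tz-b_i}-1\Big),$$

which implies (9). Taking $y=x_0$ bounds each ratio $\mu/(a_i^Tz-b_i)$, and the derivative bounds follow. □

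The next lemma provides the perturbations of $u$ that we shall use.

**Lemma 3** *There is an integer $D_1=D_1(n,\varrho)\ge1$ with the following property. Let $D=D_1(k+1)$, and let $h_1,\dots,h_N$ be an orthonormal basis of $L_k\cap\mathcal P_D$. For any $z\in Q$ and $v\in\mathbb R^n$, some product $q=h_ih_l$ satisfies*

$$|\partial_vq(z)|\ge\frac{s_k(z)}{16N}\Big(\sqrt{v^T\Gamma_k(z)v}-|v|s_k(z)\Big). \tag{10}$$

*Proof* Put $s=s_k(z)$ and $\gamma=(v^T\Gamma_k(z)v)^{1/2}$. The polynomials $\omega_i(y)=\prod_{l=0}^k(y_i-(x_l)_i)$, $1\le i\le n$, belong to $L_k$ and have norm at most $C^{k+1}$. Hence

$$|\omega_i(z)|\le C^{k+1}s,\qquad|\partial_v\omega_i(z)|\le C^{k+1}\gamma .$$

Let $h\in L_k$ with $\|h\|\le1$, and put $g=h-h_D$. Apply Newton's interpolation formula successively in each variable, with the roots of $\omega_i$ as nodes, counted with multiplicity. This gives

$$g=g_0+\sum_{i=1}^n\omega_ig_i,\qquad g_0\in\mathcal P_k .$$

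The functions $g_0$, $g_i$ and $\nabla g_i$ are built from Newton basis polynomials and divided differences of $g$ of order at most $k+2$ in each variable. By the Hermite–Genocchi formula and Cauchy's estimates, these differences are at most $C^{k+1}\sup_U|g|$. So (2) yields

$$\|g_0\|+\sum_{i\ge1}\|g_i\|_{C^1(Q)}\le C^{k+1}\varrho^{-D/4}.$$

The function $h'=h_D+g_0=h-\sum_i\omega_ig_i$ lies in $L_k\cap\mathcal P_D$. If $D_1$ is large enough, then

$$\|h'\|\le2,\qquad|(h-h')(z)|\le s/2,\qquad|\partial_v(h-h')(z)|\le(\gamma+|v|s)/2 .$$

Take suprema over $h$. The vectors $p=(h_i(z))_i$ and $p'=(\partial_vh_i(z))_i$ then satisfy $|p|\ge s/4$ and $|p'|\ge(\gamma-|v|s)/4$. The numbers $\partial_v(h_ih_l)(z)$ are the entries of $pp'^T+p'p^T$, whose Frobenius norm is at least $|p||p'|$. One of them satisfies (10). □

We also need the fact that most new function values are predicted accurately. This is a volume argument of a kind familiar from greedy kernel approximation; compare [15].

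**Lemma 4** *Let $\eta>0$ be sufficiently small, and call an index $i\ge2$ $\eta$-new if $s_{i-2}(x_i)>\eta$. Let $Z\subset Q$, and suppose all $K_x$ with $x\in Z$ lie within $\eta^2$ of a subspace of dimension $r\ge1$. Then at most $6r$ indices with $x_i\in Z$ are $\eta$-new. In particular, there are at most $C\log^n(1/\eta)$ $\eta$-new indices in all.*

*Proof* Take $N$ such indices of the same parity. Each $K_{x_i}$ is at distance more than $\eta$ from the span of the preceding ones. Their exterior product therefore has norm greater than $\eta^N$.

Split each vector into its projection on the subspace and a remainder, and expand the product. A nonzero term contains at most $r$ projections. If $N>3r$, we obtain

$$\eta^N<2^NC^r\eta^{2(N-r)},\qquad\text{and hence}\qquad1<(8C\eta)^r .$$

This is false for small $\eta$. For the last assertion, use (2) and the subspace $\mathcal P_D$ with $D=O(\log(1/\eta))$. □

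### 3.2 Self-correction property

This subsection uses only one feature of Step 5: whether a stage ends is determined by the points already computed.

Fix $k$ and one of the finitely many *patterns* of stage endings before iteration $k$. Let $O$ be the open set of $X=(x_1,\dots,x_k)$ for which $x_0,\dots,x_k$ are distinct interior points of $\Omega$. On $O$, the first $k$ steps are described by the equations

$$G(X,u)=0,\qquad G_l(X,u)=\nabla\Phi_{l-1}(x_l),\quad1\le l\le k .$$

The map $G$ is smooth in $X$ and affine in $u$. Its partial derivative $G_X$ is block lower triangular, with diagonal blocks $\nabla^2\Phi_{l-1}(x_l)$. For $k\ge1$ and $q\in L_{k-1}$,

$$G(X,u+q)=G(X,u)+(\nabla q(x_l))_{l=1}^k . \tag{11}$$

**Lemma 5** *For almost every $u\in\mathcal U$, the points $x_0,x_1,\dots$ are pairwise distinct.*

*Proof* The equation $\nabla\Phi_0(x_0)=0$ is a nontrivial affine condition on $u$, so $x_1\ne x_0$ almost surely.

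Now fix $k\ge1$, a pattern and $i\le k$. By induction, it suffices to show that almost no $u$ admits $X\in O$ with

$$G(X,u)=0,\qquad\nabla\Phi_k(x_i)=0. \tag{12}$$

Condition on the coefficients of $u$ outside $V=\mathcal P_{2k+1}$. The remaining component has a density on $V$. Elements of $V$ can take arbitrary values and gradients at $x_0,\dots,x_k$. By (11), the set $\mathcal M=\{G=0\}\subset O\times V$ is thus a smooth bundle of affine spaces over $O$, and $\dim\mathcal M=\dim V$.

For fixed $X$, choose $q\in V\cap L_{k-1}$ with $q(x_k)=1$ and with zero gradient at $x_0,\dots,x_k$. Adding $q$ to $u$ preserves $G$ and changes $\nabla\Phi_k(x_i)$ by $-\nabla\lambda(x_i)$, where

$$\lambda=\Pi_{k-1}K_{x_k}/s_{k-1}(x_k)^2 .$$

Given the earlier points, $\nabla\lambda(x_i)\ne0$ for almost every $x_k$:

- If $i<k$, then $s_{k-1}(x_k)^2\partial_1\lambda(x_i)$, as a function of $x_k$, represents the nonzero functional $h\mapsto\partial_1h(x_i)$ on $L_{k-1}$. It is therefore a nonzero analytic function.
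- If $i=k$, then $2s_{k-1}(x_k)^2\nabla\lambda(x_k)=\nabla(s_{k-1}^2)(x_k)$. The function $s_{k-1}^2$ is analytic and nonconstant, since it vanishes at $x_0$ but not identically.

By Fubini's theorem, the solutions of (12) form a null subset of $\mathcal M$. Their image under the smooth projection to $V$ is also null. □

Put $\nu=2n+3$. Let $\mu^{(k)}$ be the barrier parameter used in iteration $k$, and let $\theta_k=\min\{\mu^{(k)},k^{-\nu}\}$.

The next lemma is the key step. It says that while the gradient remains uncertain, an accurately predicted new value is correlated with that gradient. We prove it by moving the exceptional event to many disjoint sets of comparable probability. Related shift arguments give lower bounds on fluctuations in [16].

**Lemma 6** *For almost every $u\in\mathcal U$ and all sufficiently large $k$,*

$$\sigma_k(x_{k+1})>\mu^{(k)}\ \text{ and }\ s_k(x_{k+1})\le\theta_k^6\quad\Longrightarrow\quad|\nabla s_k(x_{k+1})|\ge\theta_k^{13}. \tag{13}$$

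*Proof* Let $E_k$ be the set of $u\in\mathcal U$ for which $x_0,\dots,x_{k+1}$ are distinct and (13) fails. We show that $\mathbb P(E_k)\le Ck^{-3}$ for large $k$. Lemma 5 and the Borel–Cantelli lemma then finish the proof. Write $\theta=\theta_k$.

*Step 1: perturbations that preserve the past.* Take $D$ from Lemma 3. The spaces $L_k\cap\mathcal P_D$ form a smooth vector bundle over $O$, of rank $N\le Ck^n$. For large $k$ we have $N\le\theta^{-1/2}$. Partition $O$ into countably many Borel pieces, each contained in an open set that carries a smooth orthonormal frame $h_1(X),\dots,h_N(X)$.

Each product $q=q(X)=h_ih_l$ vanishes together with its gradient at $x_0,\dots,x_k$. By (2) and (3),

$$\|q\|_{C^3(Q)}\le C,\qquad|\nabla q(x)|\le Cs_k(x),\qquad\|q\|\le Ck^n. \tag{14}$$

Let $u\in E_k$ and $0\le t\le\theta^6$. Replacing $u$ by $u+tq$ preserves the equations $G=0$ and keeps the subproblems up to iteration $k$ strongly convex, with modulus greater than $\kappa/2$. By induction on the iteration, it preserves $X$, the pattern and $\theta$. The next point becomes the minimizer $z(t)$ of $\Phi_k+tq$.

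*Step 2: one perturbation has a definite effect.* Put

$$z=z(0),\quad s=s_k(z)>0,\quad S=s_k^2,\quad F(t)=\nabla S(z(t)),\quad H(t)=\nabla^2(\Phi_k+tq)(z(t)).$$

Differentiating the stationarity equation gives $Hz'=-\nabla q(z(t))$. From (14), the Lipschitz continuity of $s_k$ and Gronwall's inequality,

$$s_k(z(t))\le2s,\qquad|z'|\le Cs .$$

Lemma 2 and $s\le\theta^6$ give $|H'|\le C+C\theta^{-2}s\le C$. Differentiating once more gives $|z''|\le Cs$. Since $\|S\|_{C^3(Q)}\le C$, we conclude that $|F''|\le Cs$.

Let $e$ be a unit eigenvector of $\Gamma_k(z)$ for the eigenvalue $\sigma^2=\sigma_k(z)^2\ge\theta^2$. Put $v=H(0)^{-1}e$. Then $|v|\le C$ and, by Lemma 2,

$$\sqrt{v^T\Gamma_k(z)v}\ge\sigma\,e^TH(0)^{-1}e\ge c\theta^2 .$$

Lemma 3 supplies a product $q$ with $|\partial_vq(z)|\ge cs\theta^2/N$. Differentiating $S(x)=\|\Pi_kK_x\|^2$ twice gives $\nabla^2S(z)=2\Gamma_k(z)+O(s)$, so

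$$e^TF'(0)=-2\sigma^2\partial_vq(z)+O(s^2).$$

For this product and large $k$, therefore,

$$|F'(0)|\ge cs\theta^4/N-Cs\theta^6\ge s\theta^5. \tag{15}$$

Let $E^{il}$ be the part of $E_k$ on which $|F'(0)|\ge s\theta^5$ for $q=h_ih_l$. These $N^2$ sets cover $E_k$.

If $u\in E^{il}$ and $\theta^7\le t\le\theta^6$, Taylor's formula gives $|F(t)-F(0)|\ge s\theta^{12}/2$. If $u+tq$ also belonged to $E_k$, the identity $\nabla S=2s_k\nabla s_k$ would give $|F(t)|+|F(0)|\le6s\theta^{13}$. Hence

$$u+tq\notin E_k\qquad(u\in E^{il},\ \theta^7\le t\le\theta^6). \tag{16}$$

*Step 3: comparison of probabilities.* Fix $i,l$. For integers $0\le r<k^\nu$, define on $E^{il}$

$$\mathcal T_r(u)=u+tq(X(u)),\qquad t=r\theta^7\le\theta^6 .$$

By Step 1, the image determines $X$, $\theta$ and $q$. So each $\mathcal T_r$ is injective, and by (16) the sets $\mathcal T_r(E^{il})$ are pairwise disjoint.

Condition on the coefficients of $u$ outside $\mathcal P_{2D}$. For a fixed pattern and frame, $t$ is constant, and $X(u)$ extends smoothly to a neighborhood, with $X'=-G_X^{-1}G_u$. Differentiating the identity $G(X,u+tq(X))=G(X,u)$ in $X$ gives

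$$G_X(X,u+tq)+tG_uq'=G_X(X,u),$$

where $q'$ is the derivative of $X\mapsto q(X)$. By Sylvester's determinant identity and block triangularity,

$$\det\mathcal T_r'=\det(I+tX'q')=\frac{\det G_X(X,u+tq)}{\det G_X(X,u)}
=\prod_{p=1}^k\frac{\det\nabla^2(\Phi_{p-1}+tq)(x_p)}{\det\nabla^2\Phi_{p-1}(x_p)} .$$

This is at least $(1-Ct)^{nk}\ge1/2$ for large $k$. In particular, no bound on $q'$ is needed, so clustering of the points causes no loss.

By (4), the logarithm of the conditional density has Lipschitz constant at most $Ck^{2n}$ on $\{\|u\|\le M+1\}$. The displacement has norm at most $Ck^n\theta^6$. So for large $k$ the density decreases by a factor of at most 2.

Changing variables on each piece and integrating out the conditioning gives $\mathbb P(\mathcal T_r(E^{il}))\ge\mathbb P(E^{il})/4$. Disjointness now yields

$$\mathbb P(E_k)\le4N^2k^{-\nu}\le Ck^{-3}.\qquad\square$$

We can now show that ordinary steps do the work of model improvement.

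**Lemma 7** *For almost every $u\in\mathcal U$ there is $\bar k\ge1$ with the following property. Let $\bar k\le K'<K$ and $0<\theta\le\min\{\mu^{(K-1)},K^{-\nu}\}$. Let $J$ count the iterations in $[K',K)$ at which a stage ends or (7) holds. Let $\mathcal N$ count the $\theta^{60}$-new indices in $(K',K]$. Then*

$$K-K'\le4n(J+2\mathcal N+2). \tag{17}$$

*Proof* Take $u$ for which Lemmas 5 and 6 hold. Choose $\bar k$ so that $W_k$ is constant and (13) holds for $k\ge\bar k$. Increasing $\bar k$ makes $\theta$ as small as is needed below.

Put $\eta=\theta^{60}$. Call $k\in[K',K-2]$ *regular* if it is not counted in $J$ and neither $k+1$ nor $k+2$ is $\eta$-new. At most $J+2\mathcal N+1$ indices in $[K',K)$ are not regular. It thus suffices to exclude $4n$ consecutive regular indices.

Let $k$ be regular. Then $s_k(x_{k+1})\le\eta$ and $s_k(x_{k+2})\le\eta$. Put

$$z=x_{k+1},\qquad p=x_{k+2}-z\ne0,\qquad\phi=\Pi_kK_z/s_k(z).$$

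The function $\phi$ is a unit vector of $L_k$, and $\nabla\phi(z)=\nabla s_k(z)$. Also $\Phi_{k+1}=\Phi_k-\xi\phi$, where $\xi=\langle m_k-f,\phi\rangle$ is bounded.

Adding the strong convexity inequalities for $\Phi_k$ and $\Phi_{k+1}$ at their minimizers gives

$$\kappa|p|^2\le\xi\big(\phi(x_{k+2})-\phi(z)\big)\le C\eta. \tag{18}$$

Let $\bar H$ be the average Hessian of $\Phi_{k+1}$ along the step. Then $\bar Hp=\xi\nabla\phi(z)$, and $\kappa I\preceq\bar H\preceq C\theta^{-1}I$ by Lemma 2. So $\xi\ne0$, and by (13) the direction $d_k=p/|p|$ satisfies

$$|d_k^T\nabla\phi(z)|\ge\kappa|p|/|\xi|\ge c\theta|\nabla\phi(z)|\ge c\theta^{14}. \tag{19}$$

Suppose $l,\dots,l+4n-1$ are regular. By (18), the points $x_{l+1},\dots,x_{l+4n+1}$ lie within $C\theta^{30}$ of $\bar z=x_{l+1}$. Put $R_k=\Gamma_k(\bar z)+\eta I$. For each of these regular $k$, (19) and (2) give

$$d_k^TR_kd_k\ge c\theta^{28}.$$

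Every $h\in L_{k+2}$ vanishes at $x_{k+1}$ and $x_{k+2}$. By Rolle's theorem, $\partial_{d_k}h$ vanishes between them, and so

$$d_k^TR_{k+2}d_k\le C\theta^{60}.$$

Since $R_k\succeq R_{k+2}\succ0$, all eigenvalues of $R_{k+2}^{-1}R_k$ are at least 1. The largest is at least $c\theta^{-32}\ge\theta^{-31}$. Multiplying over $k=l,l+2,\dots,l+4n-2$ gives

$$\theta^{-62n}\le\frac{\det R_l}{\det R_{l+4n}}\le C\eta^{-n}=C\theta^{-60n},$$

which is false for small $\theta$. □

### 3.3 Global convergence

Let $k_j$ be the first iteration of stage $j$, so that $c_j=x_{k_j}$. From here on, constants may also depend on the run.

**Theorem 1** *Suppose that (A1)–(A2) hold. For almost every initial model, every stage of Algorithm 1 is finite, and*

$$\chi(x_k)\to0,\qquad|\nabla m_k(x_{k+1})-\nabla f(x_{k+1})|\to0 .$$

*In particular, every limit point of the evaluated points is a KKT point of (1). If $\mu_j=(j+2)^{-2}$, then, with constants depending on the run,*

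$$k_j\le4nj+O(\log^nj),\qquad\min_{i\le j}\chi(c_i)=O(j^{-1/2}). \tag{20}$$

*Proof* Suppose iteration $K-1$ belongs to stage $j$. Lemmas 7 and 4, with $K'=\bar k$ and $\theta=\min\{\mu_j,K^{-\nu}\}$, give

$$K\le4nj+C+C\log^n(K/\mu_j). \tag{21}$$

For fixed $j$ this bounds $K$, so every stage is finite.

Apply (9) at the last iteration of stage $j$, and use (7) and (8). We obtain

$$\big(\nabla f(c_{j+1})+\Lambda(c_{j+1}-c_j)\big)^T(c_{j+1}-y)\le C\mu_j\qquad(y\in\Omega). \tag{22}$$

Take $y=c_j$. The strong convexity of $f+\frac\Lambda2|\cdot-c_j|^2$ gives

$$f(c_{j+1})+\kappa|c_{j+1}-c_j|^2\le f(c_j)+C\mu_j .$$

Hence $\sum_j|c_{j+1}-c_j|^2<\infty$. Inequality (22) also gives

$$\chi(c_{j+1})\le C\mu_j+C\Lambda|c_{j+1}-c_j|, \tag{23}$$

and therefore $\sum_j\chi(c_j)^2<\infty$.

Now let $k$ be any iteration of a stage $j\ge1$. Since $\sigma_k$ is nonincreasing in $k$,

$$|\nabla(m_k-f)(c_j)|\le C\mu_{j-1}. \tag{24}$$

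The gradient of $m_k+\frac\Lambda2|\cdot-c_j|^2$ is strongly monotone by (6). With (9) and (24), this gives

$$\kappa|x_{k+1}-c_j|^2\le\ell\mu_j+\nabla m_k(c_j)^T(c_j-x_{k+1})\le\chi(c_j)+C\mu_{j-1}. \tag{25}$$

The right side tends to zero. The two limits follow from (24), (2) and the uniform continuity of $\chi$. Finally, (20) follows from (21) and the summability of $\chi(c_j)^2$. □

With the parameters of (20), a stage costs at most $4n$ function values on average in the limit. This is the order of cost of one finite-difference gradient. The test (7) can also be dispensed with.

**Corollary 1** *Suppose that (A1)–(A2) hold and $\mu_j=(j+2)^{-2}$. Modify Step 5 so that stage $j$ ends after exactly $j+1$ iterations, with no test. Then $\chi(x_k)\to0$ for almost every initial model.*

*Proof* The lemmas above apply unchanged. If (7) failed throughout a late stage $j$, Lemmas 7 and 4 would give $j+1\le C\log^nj$. So for all large $j$, (7) holds at some iteration $k$ of stage $j$.

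For every later iteration $l$ of that stage, (8) gives $|\nabla\Phi_l(x_{k+1})|\le2\|u\|\mu_j$. Strong convexity then gives $|c_{j+1}-x_{k+1}|\le C\mu_j$. By the Lipschitz continuity of $\sigma_k$,

$$\sigma_{k_{j+1}-1}(c_{j+1})\le C\mu_j .$$

This bound can replace (7) in the derivation of (22)–(25). □

### 3.4 Local convergence

For strongly convex $f$, the stages have bounded length even if the barrier parameter is squared each time. The initial model need not be close to $f$.

**Theorem 2** *Suppose that (A1)–(A2) hold with $\Lambda=0$, and let $x^*$ solve (1). Run Algorithm 1 with $\mu_j=2^{-2^j}$. There is an integer $N_n$, depending only on $n$ and bounded by a polynomial in $n$, such that for almost every initial model*

$$|x_k-x^*|\le C\exp\big(-c\,2^{k/N_n}\big)\qquad(k\ge0),$$

*where $c,C>0$ depend on the run. Thus the whole sequence of evaluated points converges with R-order at least $2^{1/N_n}>1$.*

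*Proof* By (23), $\chi(c_j)\le C\mu_{j-1}$. Strong convexity and the optimality of $x^*$ give $2\kappa|c_j-x^*|^2\le\chi(c_j)$. With (25), every point generated in stage $j\ge1$ satisfies

$$|x_{k+1}-x^*|\le C\mu_{j-1}^{1/2}=C\mu_j^{1/4}. \tag{26}$$

By (21), $k_{j+1}=O(\log^n(1/\mu_j))$. Hence $\mu_j\le k_{j+1}^{-\nu}$ for large $j$. Lemma 7 then applies to stage $j$ with $\theta=\mu_j$ and $J=1$.

Put $\eta=\mu_j^{60}$. The Taylor polynomial of degree 480 of $x\mapsto K_x$ at $x^*$ takes values in a subspace of dimension at most $r=\binom{n+480}{480}$. At the points (26), its error is at most $C\mu_j^{481/4}$, which is below $\eta^2$ for large $j$. Lemma 4 gives $\mathcal N\le6r$, and so

$$k_{j+1}-k_j\le N_n:=4n(12r+3)$$

for all large $j$. Iteration $k$ therefore belongs to a stage $j\ge k/N_n-C$, and (26) completes the proof. □

The exponents in Lemmas 6 and 7, and hence $N_n$, were chosen for convenience. We do not claim that this order is sharp.

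## 4 Examples

We show that neither the generic initial model nor the barrier can simply be omitted. Take $\Omega=[0,1]^2$, described by its four bounds, and $x_0=(\frac12,\frac12)$, $\Lambda=0$, $\kappa=\frac12$. Put

$$\bar f(x)=3x_1-x_2+|x|^2,\qquad\bar m(x)=x_1+x_2+|x|^2 .$$

**Proposition 1** *There is $\delta>0$ such that, for every $f$ with $\|f-\bar f\|<\delta$, neither of the following methods has a KKT limit point.*

(a) *Algorithm 1 with the initial model $m_{-1}=\bar m$.*

(b) *Algorithm 1 with any initial model satisfying $\|m_{-1}-\bar m\|<\delta$, and with Step 4 replaced by*

$$x_{k+1}=x_k+\alpha_k(\hat x_k-x_k),\qquad\hat x_k=\arg\min_\Omega m_k ,$$

*for arbitrary step lengths $\alpha_k\in(0,1]$.*

*Proof* For small $\delta$, (A2) holds and the unique KKT point of $f$ is near $(0,\frac12)$. It suffices to show that all iterates lie on the diagonal.

Suppose this holds up to $x_k$ and no correction has been made. Then $\bar m-\bar f\in L_k$, so after Step 2

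$$m_k-\bar m=(f-\bar f)+\Pi_k\big(m_{-1}-\bar m-f+\bar f\big).$$

This has norm less than $3\delta$. For small $\delta$, (6) holds, so no correction is made. Both partial derivatives of $m_k$ are then positive on $\Omega$.

In case (a), $m_k-\bar m$ is a linear combination of the $K_{x_i}$. These functions, like $\bar m$ and $B$, are invariant under exchange of the coordinates. The unique minimizer of $\Phi_k$ is therefore on the diagonal.

In case (b), $\hat x_k=0$, so $x_{k+1}$ is again on the diagonal. □

Part (a) shows that perturbing the objective is no substitute for perturbing the initial model. Part (b), with all $\alpha_k<1$, shows that strict feasibility alone is not enough. A model minimizer at a vertex does not respond to small changes of the model, whereas a barrier minimizer does, and Lemmas 6 and 7 rest on that response. Part (b) is not a counterexample to [1], whose algorithm includes model improvement.

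## 5 Conclusions

We have analyzed an interior derivative-free method that, after the starting point, evaluates the objective only at minimizers of its regularized models.

1. Under (A1)–(A2), all limit points are KKT points for almost every initial model. No function value is spent on model improvement.
2. For strongly convex objectives and suitable barrier parameters, all evaluated points converge with R-order greater than one, without nondegeneracy or strict complementarity.
3. The proofs use analyticity, exact arithmetic, all past data, and an initial model with infinitely many generic coefficients. They give no guarantee in floating-point arithmetic. The cases of finite smoothness and of quadratic models with bounded memory remain open.

## References

1. Gao, J., Cao, J.: A class of derivative-free trust-region methods with interior backtracking technique for nonlinear optimization problems subject to linear inequality constraints. J. Inequal. Appl. (2018)
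2. Coleman, T.F., Li, Y.: A trust region and affine scaling interior point method for nonconvex minimization with linear inequality constraints. Math. Program. **88**, 1–31 (2000)
3. Conn, A.R., Scheinberg, K., Vicente, L.N.: Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. SIAM J. Optim. **20**, 387–415 (2009)
4. Winfield, D.: Function minimization by interpolation in a data table. J. Inst. Math. Appl. **12**, 339–347 (1973)
5. Fasano, G., Morales, J.L., Nocedal, J.: On the geometry phase in model-based algorithms for derivative-free optimization. Optim. Methods Softw. **24**, 145–154 (2009)
6. Jones, D.R.: A taxonomy of global optimization methods based on response surfaces. J. Glob. Optim. **21**, 345–383 (2001)
7. Scheinberg, K., Toint, Ph.L.: Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. SIAM J. Optim. **20**, 3512–3532 (2010)
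8. Chaudhry, A., Scheinberg, K., Sun, S.: Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441 (2026)
9. Hough, M., Roberts, L.: Model-based derivative-free methods for convex-constrained optimization. SIAM J. Optim. **32**, 2552–2579 (2022)
10. Bandeira, A.S., Scheinberg, K., Vicente, L.N.: Convergence of trust-region methods based on probabilistic models. SIAM J. Optim. **24**, 1238–1264 (2014)
11. Kim, H., Sanz-Alonso, D.: Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration. arXiv:2401.17037 (2024)
12. Powell, M.J.D.: Least Frobenius norm updating of quadratic models that satisfy interpolation conditions. Math. Program. **100**, 183–215 (2004)
13. Osband, I., Aslanides, J., Cassirer, A.: Randomized prior functions for deep reinforcement learning. Adv. Neural Inf. Process. Syst. **31** (2018)
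14. Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., Wu, Z.S.: A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. Adv. Neural Inf. Process. Syst. **31** (2018)
15. Wenzel, T., Santin, G., Haasdonk, B.: Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. Constr. Approx. **57**, 45–74 (2023)
16. Chatterjee, S.: A general method for lower bounds on fluctuations of random variables. Ann. Probab. **47**, 2140–2171 (2019)
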